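# Metric Compression from a Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indyk and Wagner proved that the distances among $n$ points in $\ell_p^d$ with spread $\Phi$ can be stored with distortion $1+\epsilon$ in $O((d+\log n)\log(1/\epsilon)+\log\log\Phi)$ bits per point, by deterministic polynomial-time algorithms. We give a short, self-contained proof. We write each point as a sum of edge vectors of a minimum spanning tree, group the terms by length, and round the sum of each group once. The error analysis is a single geometric series, and the size is bounded one edge at a time.

The resulting bound is slightly stronger: $O(d\log(1/\epsilon)+\log n+\log\log\Phi)$ bits per point. With a random offset in the rounding, the same construction also recovers the optimal bound for Euclidean metrics.

## 1 Introduction

A metric sketch is a bitstring from which all distances in a given set of $n$ points can be estimated with small relative error. For points in $\mathbb R^d$, the obvious sketch rounds them to a grid fine enough for the closest pair. This can cost $\log\Phi$ bits per coordinate, where the *spread* $\Phi$ is the largest distance divided by the smallest.

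Indyk and Wagner [IW17] showed that this cost can be avoided. Their main theorem states that in every $\ell_p$ norm,
$$O\big((d+\log n)\log(1/\epsilon)+\log\log\Phi\big)$$
bits per point suffice for distortion $1+\epsilon$. The proof builds a hierarchy of clusters and compresses its long paths. Each cluster then receives a center, a nearby reference node (its *ingress*), and a precision that depends on its diameter. The centers are rounded inductively in a special order, and the total cost is controlled by an amortized bound on the diameters.

**Our results.** We prove this theorem in full with a simpler sketch: a spanning tree on the input points, with one exponent and one short integer vector on each edge. The rounded points are given by a closed formula. The analysis consists of two short lemmas, one for size (Lemma 3.2) and one for error (Lemma 4.1). It needs no cluster diameters, path compression, centers, ingresses or amortization.

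The proof also removes the factor $\log(1/\epsilon)$ from the $\log n$ term, and the sketch decodes to a single point set in $\mathbb R^d$ that approximates all distances at once. In Section 6, which is not needed for the main theorem, we use the same two lemmas to rederive the optimal Euclidean bound of [IW22].

**Related Work.** The closest works are [IW17] and its journal version [IW22]. The latter keeps the architecture described above and the same $\ell_p$ bound. It adds randomized rounding, following the additive-error sketch of Alon and Klartag [AK17], to obtain a tight bound in $\ell_2$. Both papers also contain lower bounds and methods for faster queries, which we do not revisit.

Indyk, Razenshteyn and Wagner [IRW17] gave a simpler scheme, QuadSketch, based on pruning randomly shifted quadtrees. It is randomized and uses $O(d\log(d\log\Phi/\epsilon)+\log n)$ bits per point, so it does not yield the theorem of [IW17].

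Several of our ingredients come from earlier work. From [IW17] we take the use of grids whose side is proportional to the distance scale, the term *surrogate*, and the observation that an error shared by two points does not affect their distance. The clusters of [IW17] are single-linkage clusters, whose connection to minimum spanning trees is classical [GR69]. Encoding points by differences along a spanning tree is an established method in graphics [GKIS05, MMG06]. Rounding partial sums instead of individual terms is the principle of first-order sigma-delta quantization (see [DD03]). Our contribution is to keep a separate partial sum for each length scale of the tree.

**Our techniques.** The difference between two points at distance $r$ is a signed sum of the edge vectors on the tree path between them. In a minimum spanning tree, each of these edges has length at most $r$. It is therefore tempting to store every edge vector with relative error $\epsilon$. This fails because the path may have $n-1$ edges, whose errors add up.

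Instead, we sort the edges into *levels*, where level $\ell$ holds the lengths in $[2^\ell,2^{\ell+1})$. For each point and each $\ell$, we add up the level-$\ell$ edge vectors on the path from the root, and round this sum to precision about $\epsilon2^\ell$. Each level now contributes one rounding error per point, however many edges it has.

For two points at distance $r$, the sums at levels with $2^\ell>r$ are identical, so their errors cancel. The remaining errors form a geometric series of total $O(\epsilon r)$. The rounded sums are also cheap to store: crossing a tree edge changes only one of them, by $O(1/\epsilon)$ grid steps in an average coordinate.

## 2 Preliminaries and Formal Statements

We work in the model of [IW17]. Let $X=\{1,\ldots,n\}$ and $1\le p\le\infty$. The input is a map $f:X\to\mathbb R^d$, which defines the metric $D(x,y)=\|f(x)-f(y)\|_p$. As in [IW17], the input is normalized so that $1\le D(x,y)\le\Phi$ for $x\ne y$. Let $\mathcal D_p(n,d,\Phi)$ be the family of these metrics, and let $\mathcal D_{\mathrm{all}}(n,\Phi)$ be the family of all metrics on $X$ with nonzero distances in $[1,\Phi]$.

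A sketching scheme has two parts. The *summary algorithm* turns the input into a bitstring. The *estimation algorithm* receives this string and labels $x,y\in X$, and must return a value between $D(x,y)$ and $(1+\epsilon)D(x,y)$. Both know $n,d,p,\epsilon,\Phi$. We write $b_{1+\epsilon}(\mathcal D)$ for the least worst-case length of such a string over a family $\mathcal D$.

Logarithms are to base 2. We assume $n\ge2$, $0<\epsilon\le1/2$ and $\Phi\ge4$, so that the logarithms in our bounds are at least 1. When $p=\infty$ we read $1/p$ as $0$.

The following statement implies the main theorem of Indyk and Wagner [IW17, Theorem 2.1].

**Theorem 2.1.** *For all $1\le p\le\infty$,*
$$b_{1+\epsilon}(\mathcal D_p(n,d,\Phi))=O\big(nd\log(1/\epsilon)+n\log n+n\log\log\Phi\big).$$
*The bound is attained by deterministic summary and estimation algorithms with running time $\mathrm{poly}(n,d,\epsilon^{-1},\log\Phi)$.*

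The map $x\mapsto(D(x,1),\ldots,D(x,n))$ embeds any metric isometrically in $\ell_\infty^n$. As in [IW17], this gives a bound for general metrics.

**Corollary 2.2 (general metrics).**
$$b_{1+\epsilon}(\mathcal D_{\mathrm{all}}(n,\Phi))=O\big(n^2\log(1/\epsilon)+n\log\log\Phi\big).$$

We also reprove the size upper bound of [IW22, Theorem 1.2].

**Theorem 2.3 (Euclidean metrics).**
$$b_{1+\epsilon}(\mathcal D_2(n,d,\Phi))=O\big(\epsilon^{-2}n\log n+n\log\log\Phi\big).$$
*Here the summary algorithm is randomized, and with probability at least $1-3/n^2$ its output is correct for all pairs.*

The floor of a vector is taken coordinatewise. The proof of Theorem 2.1 uses one fact about rounding: for real $a,b$,
$$\big|\,\lfloor a\rfloor-\lfloor b\rfloor-(a-b)\,\big|<1. \tag{1}$$

## 3 Summary Algorithm

The construction has a precision parameter $0<\delta\le1/2$. For Theorem 2.1 we take $\delta=\epsilon/8$.

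### 3.1 Building the Tree

The *level* of a pair $x\ne y$ is $\ell(x,y):=\lfloor\log D(x,y)\rfloor$. It lies between $0$ and $L:=\lfloor\log\Phi\rfloor$. Let $T$ be a minimum spanning tree of the complete graph on $X$, with the levels as edge weights. Root $T$ at the point $1$. For $v\ne1$, let $\pi(v)$ be the parent of $v$, and put $\ell(v):=\ell(v,\pi(v))$.

**Observation 3.1.** *For $x\ne y$, every edge on the path from $x$ to $y$ in $T$ has level at most $\ell(x,y)$.*

*Proof.* Replacing a path edge of higher level by $\{x,y\}$ would give a lighter spanning tree. ∎

### 3.2 Surrogates

Let $P(x)$ be the set of non-root vertices on the path from the root to $x$. For $\ell=0,\ldots,L$, define
$$f_\ell(x):=\sum_{v\in P(x):\ \ell(v)=\ell}\big(f(v)-f(\pi(v))\big).$$
Thus $f_\ell$ changes exactly as $f$ does across a tree edge of level $\ell$, and does not change across any other tree edge. Summing over the levels and telescoping gives
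$$\sum_{\ell=0}^{L}f_\ell(x)=f(x)-f(1). \tag{2}$$

The *surrogate* of $x$ is obtained by rounding each term of this sum to its own grid:
$$s(x):=\sum_{\ell=0}^{L}h_\ell\left\lfloor\frac{f_\ell(x)}{h_\ell}\right\rfloor,\qquad\text{where } h_\ell:=\frac{\delta\,2^\ell}{d^{1/p}}. \tag{3}$$

Table 1 shows an example.

| $x$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $f(x)$ | 0 | 9.7 | 11 | 21.9 |
| $f_3(x)$ | 0 | 9.7 | 9.7 | 20.6 |
| $f_0(x)$ | 0 | 0 | 1.3 | 1.3 |
| $s(x)$ | 0 | $8+0$ | $8+1.25$ | $20+1.25$ |

*Table 1: Four points on a line, with $\delta=1/4$. The tree is a path with edge levels $3,0,3$, and the grid sides are $h_3=2$ and $h_0=1/4$. Points 2 and 3 each move by more than the distance between them, but that distance changes by only $0.05$.*

### 3.3 The Sketch

We have $s(1)=0$. Between $v\ne1$ and its parent, only the term $\ell=\ell(v)$ of (3) can change. For this $\ell$,
$$s(v)=s(\pi(v))+h_\ell\,k(v),\qquad\text{where } k(v):=\left\lfloor\frac{f_\ell(v)}{h_\ell}\right\rfloor-\left\lfloor\frac{f_\ell(\pi(v))}{h_\ell}\right\rfloor\in\mathbb Z^d. \tag{4}$$

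The sketch is the list of triples $(\pi(v),\ell(v),k(v))$ for $v=2,\ldots,n$.

**Lemma 3.2.** *Each triple can be written in $O(d\log(1/\delta)+\log n+\log\log\Phi)$ bits.*

*Proof.* The parent takes $\lceil\log n\rceil$ bits and the level takes $\lceil\log(L+1)\rceil$ bits.

Write $k=k(v)$ and $\ell=\ell(v)$. The vector $f_\ell(v)-f_\ell(\pi(v))=f(v)-f(\pi(v))$ has $\ell_p$ norm less than $2^{\ell+1}$. By (1) and Hölder's inequality,
$$\|k\|_1\le d+\frac{\|f(v)-f(\pi(v))\|_1}{h_\ell}\le d+\frac{d^{1-1/p}\,2^{\ell+1}}{h_\ell}=d\Big(1+\frac2\delta\Big).$$

Encode each coordinate $k_i$ by a sign bit and the Elias code [Eli75] of $m=1+|k_i|$. This prefix-free code consists of $\lfloor\log m\rfloor$ zeros followed by $m$ in binary. By concavity of the logarithm, the total length is at most
$$\sum_{i=1}^d\big(2+2\log(1+|k_i|)\big)\le2d+2d\log\Big(2+\frac2\delta\Big)=O(d\log(1/\delta)).\qquad∎$$

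## 4 Estimation Algorithm

The estimation algorithm recovers the surrogates exactly from the sketch, by starting with $s(1)=0$ and applying (4) down the tree. On a query $x,y$ it returns
$$\frac{\|s(x)-s(y)\|_p}{1-2\delta}.$$

**Lemma 4.1.** *For $x,y\in X$, the error vector $e:=(s(x)-s(y))-(f(x)-f(y))$ satisfies*
$$\|e\|_p\le d^{1/p}\|e\|_\infty\le2\delta\,D(x,y).$$

*Proof.* The first inequality holds for every vector. For the second, we may assume $x\neq y$. By (2) and (3),
$$e=\sum_{\ell=0}^{L}h_\ell\left(\left\lfloor\frac{f_\ell(x)}{h_\ell}\right\rfloor-\left\lfloor\frac{f_\ell(y)}{h_\ell}\right\rfloor-\frac{f_\ell(x)-f_\ell(y)}{h_\ell}\right).$$

If $\ell>\ell(x,y)$, then by Observation 3.1 the tree path from $x$ to $y$ has no edge of level $\ell$. Hence $f_\ell(x)=f_\ell(y)$, and the $\ell$-th term is zero. For every other $\ell$, the coordinates of the $\ell$-th term are at most $h_\ell$ in absolute value, by (1). Therefore
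$$d^{1/p}\|e\|_\infty\le\sum_{\ell=0}^{\ell(x,y)}\delta\,2^\ell\le2\delta\cdot2^{\ell(x,y)}\le2\delta\,D(x,y).\qquad∎$$

Take $\delta=\epsilon/8$. By Lemma 4.1 and the triangle inequality, the returned value is at least $D(x,y)$ and at most
$$\frac{1+2\delta}{1-2\delta}\,D(x,y)\le\Big(1+\frac{4\epsilon}{7}\Big)D(x,y).$$
Together with Lemma 3.2, this gives the distortion and size claimed in Theorem 2.1.

## 5 Running Times

Since the input coordinates are real, we count arithmetic operations, comparisons, floors, powers and logarithms at unit cost. Appendix A treats finite precision.

**Summary time.** Computing the levels of all pairs and running Prim's algorithm takes $O(n^2d)$ operations. One pass down the tree for each level gives all vectors $f_\ell(x)$, and hence all $k(v)$, in $O(nd\log\Phi)$ operations. Writing the sketch takes time linear in its length.

**Estimation time.** Parsing the sketch takes time linear in its length. All surrogates are then obtained from (4) in $O(nd)$ operations, and an estimate takes $O(d)$ more.

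Both algorithms are deterministic, so the proof of Theorem 2.1 is complete. ∎

## 6 Euclidean Metrics

We now prove Theorem 2.3. The strategy is that of [IW22], building on [AK17]: reduce the dimension, round without bias at constant precision, and take the inner product of two independent estimates. In our construction, unbiased rounding only requires adding a random offset in (3).

We use two standard results.

**Fact 6.1 (Johnson–Lindenstrauss [JL84]).** *There is a constant $C\ge8$ with the following property. Let $0<\gamma\le1/2$ and $m\ge C\gamma^{-2}\ln n$. For any $n$ points in Euclidean space, a suitably scaled Gaussian linear map into $\mathbb R^m$ multiplies each of their distances by a factor in $[1,1+\gamma]$, with probability at least $1-n^{-2}$.*

**Fact 6.2 (Hoeffding [Hoe63]).** *If $Z_1,\ldots,Z_m$ are independent, have mean zero and satisfy $|Z_i|\le c_i$, then for $t>0$,*
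$$\Pr\Big[\Big|\sum_iZ_i\Big|>t\Big]\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).$$

*Proof of Theorem 2.3.* Apply Fact 6.1 with $\gamma=\epsilon/8$, and condition on its success. Let $f$ and $D$ now refer to the projected points. Their dimension is $d=\lceil C\gamma^{-2}\ln n\rceil$ and their distances lie in $[1,2\Phi]$.

Set $\delta=1/2$, draw $\xi$ uniformly from $[0,1)^d$, and replace every $\lfloor\,\cdot\,\rfloor$ in (3) and (4) by $\lfloor\,\cdot+\xi\rfloor$. Since (1) applies equally to $a+\xi_i$ and $b+\xi_i$, Lemmas 3.2 and 4.1 hold for every $\xi$. We still have $s(1)=0$, so the surrogates can be decoded without knowing $\xi$. Store two such sketches, with independent offsets, and call their surrogates $s$ and $s'$. By Lemma 3.2 they occupy $O(\epsilon^{-2}n\log n+n\log\log\Phi)$ bits.

Fix $x\ne y$, and put $z=f(x)-f(y)$ and $r=\|z\|_2$. Let $e,e'$ be the error vectors of the two sketches. The estimation algorithm computes
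$$Q:=\langle s(x)-s(y),\,s'(x)-s'(y)\rangle=r^2+\langle z,e\rangle+\langle z+e,e'\rangle.$$

The coordinate $e_i$ depends only on $\xi_i$, so the coordinates of $e$ are independent. They have mean zero because $\mathbb E\lfloor a+\xi_i\rfloor=a$ for every real $a$. Lemma 4.1 gives $|e_i|\le r/\sqrt d$. Hence, by Fact 6.2, every fixed $w\in\mathbb R^d$ satisfies
$$\Pr\big[\,|\langle w,e\rangle|>\gamma r\|w\|_2\,\big]\le2\exp(-\gamma^2d/2)\le2n^{-4},$$
and the same holds for $e'$.

Apply this to $e$ with $w=z$. Then condition on $e$ and apply it to $e'$ with $w=z+e$, whose norm is at most $2r$. We obtain $|Q-r^2|\le3\gamma r^2$, except with probability $4n^{-4}$. A union bound over the pairs and the projection bounds the total failure probability by $3/n^2$.

Return $\sqrt{\max(Q,0)/(1-3\gamma)}$. When no failure occurs, the ratio of this value to the original distance is at least $1$ and at most
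$$(1+\gamma)\sqrt{\frac{1+3\gamma}{1-3\gamma}}\le\frac{1+\gamma}{1-3\gamma}\le1+8\gamma=1+\epsilon.\qquad∎$$

## Appendix A: Finite Precision

The algorithms of Theorem 2.1 do not need exact norms or roots. Suppose that the coordinates and $\epsilon$ are rational, and that $p$ is a fixed rational number or $\infty$. Make two changes, each of which requires only a constant-factor approximation:

- For each unordered pair, let $\ell(x,y)$ be any nonnegative integer with $2^{\ell(x,y)}\le D(x,y)<2^{\ell(x,y)+2}$.
- In the definition of $h_\ell$, replace $d^{1/p}$ by an integer in $[d^{1/p},4d^{1/p}]$, computed in the same way by both algorithms.

Observation 3.1 holds for arbitrary edge weights. Lemma 4.1 is unaffected, since it needs only $2^{\ell(x,y)}\le D(x,y)$ and $h_\ell\le\delta2^\ell/d^{1/p}$. The bound in the proof of Lemma 3.2 becomes $\|k\|_1\le d(1+16/\delta)$, which adds $O(d)$ bits per triple.

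Every remaining step before the final norm is exact rational arithmetic on numbers of polynomial length. It suffices to approximate that norm from above within a factor $1+\epsilon/4$, because $(1+4\epsilon/7)(1+\epsilon/4)\le1+\epsilon$. Both algorithms therefore use a number of bit operations polynomial in the input length, $\epsilon^{-1}$ and $\log\Phi$.
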